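\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sB}{\mathsf B}
\newcommand{\sI}{\mathsf I}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact Hypergradients of Wide Physics-Informed Neural Networks:\\ A Cauchy Limit Law and the Failure of Adjoint Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level physics-informed neural networks (PINNs) solve PDE constrained optimization problems by training a network on the PDE residual and differentiating through it with the inverse Hessian of the training loss. One expects that an accurate network and an accurate linear solve give the gradient of the control problem. We prove that this fails for wide tanh networks with one hidden layer trained by gradient descent. We determine the infinite-width limit of the undamped inverse Hessian. It is governed by a random, indefinite Cauchy kernel, generated by the few neurons that lie closest to an explicit hypersurface. For semilinear PDEs, with the objective evaluated at the collocation points, the exact hypergradient tends to zero and has the wrong sign with probability tending to exactly $1/2$. This happens even when the network approximates the PDE solution arbitrarily well. For linear PDEs, and for influence functions in regression, the limit is random and has no mean. Scaling down the training residual leaves these laws unchanged. On a model problem, damping of the order of the residual restores convergence to the adjoint gradient.
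\end{abstract}

\section{Introduction}

In PDE constrained optimization (PDECO), one chooses a control $\theta$ so that the solution $y_\theta$ of a PDE minimizes an objective. The basic quantity is the gradient of the reduced objective $j(\theta)$, which the adjoint method computes from a linearized PDE \citep{troltzsch}.

\citet{hao} proposed a mesh-free alternative called BPN. Its inner loop trains a PINN $y_w$ on a residual loss $\cE(w,\theta)$. Its outer loop updates $\theta$ with the hypergradient of the objective $\cJ(w,\theta)$,
\begin{equation}\label{eq:h}
h=\partial_\theta\cJ-(\partial_\theta\nabla_w\cE)^\top H^{-1}\nabla_w\cJ,\qquad H=\nabla_w^2\cE ,
\end{equation}
evaluated at the trained weights. The linear system is solved by Broyden's method, on the grounds that a more accurate solve gives a more accurate gradient. The experimental test of this claim is the cosine between the computed hypergradient and $\nabla j$.

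The available theory does not compare $h$ with $\nabla j$. It compares $h$ with the same formula at an inner minimizer, and it assumes a nonsingular Hessian there. An overparameterized network has a singular Hessian at every point of zero loss. After finitely many training steps $H$ is typically invertible, but most of its eigenvalues are close to zero. This leaves open the question on which the method depends: \emph{if the PINN solves the PDE accurately and the linear system is solved exactly, is $h$ close to $\nabla j$?}

We answer this question in the infinite-width regime, and the answer is no. One might expect $h$ to be described by the neural tangent kernel (NTK), since the curvature of a network of width $m$ is only of order $m^{-1/2}$. But \eqref{eq:h} inverts this curvature, and the inverse is dominated by a few nearly singular neurons. Our contributions are the following.
\begin{itemize}
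\item We prove a limit law for the undamped inverse Hessian of a trained wide network (Theorem~\ref{thm:law}). It covers analytic scalar PDEs of any order and least-squares regression. Nothing is assumed about the spectrum of $H$, and the nondegeneracy of the limit is proved.
\item For semilinear PDEs we show that the exact hypergradient has the wrong sign with limiting probability $1/2$ (Theorem~\ref{thm:coin}). For linear problems we show that it has Cauchy tails, and we give their scale (Theorem~\ref{thm:tail}).
\item We give a control problem in which a single trained network has an accurate state, an accurate damped hypergradient, and an exact hypergradient whose sign is a fair coin (Theorem~\ref{thm:damp} and Corollary~\ref{cor:main}).
\end{itemize}

\section{Related Work}

\textbf{Hypergradients and neural PDE solvers.}
Error bounds for approximate implicit differentiation usually assume a strongly convex or contractive inner problem \citep{pedregosa,grazzi}. The analysis of \citet{hao} follows this line. For bi-level mesh-free solvers, \citet{song} give local bounds along stationary branches with a nonsingular Hessian. \citet{vicol} study overparameterized inner problems, and take the pseudoinverse as the definition of the exact hypergradient. Formula \eqref{eq:h} also defines influence functions, whose fragility is well documented experimentally \citep{basu,bae}. In particular, \citet{geertsema} report that exact-Hessian responses are erratic across seeds early in training. \citet{zhang} derive an NTK formula for influence functions of regularized ReLU networks.

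\textbf{Hessians of wide networks.}
The NTK limit is due to \citet{jacot}, and the smallness of the curvature was emphasized by \citet{liu}. The closest works are \citet{riedl1,riedl2}, on regularized Newton methods for regression and for PINNs. They use the same block-diagonal plus Gram decomposition as our Proposition~\ref{prop:kernel}. Their damping dominates the block-diagonal part, and their limit is deterministic. We treat zero damping, for which we know of no earlier limit theorem. Convergence of wide PINNs to solutions of semilinear PDEs is proved by \citet{sirignano}. We need a simple statement of this kind, and prove it in the form we use.

\textbf{Cauchy laws for resolvents.}
Cauchy distributions are known to arise when a resolvent is evaluated inside a dense spectrum \citep{aizenman}. In Theorem~\ref{thm:tail} we use the classical fact that Herglotz functions preserve Cauchy laws \citep{pitman,lloyd}. The new difficulties here are that training makes the neurons dependent, and that the limiting kernel is indefinite and could be singular.

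\section{Methodology}

\subsection{Preliminaries}

Let $d\ge2$, counting time if it is present. Put $\sigma=\tanh$, $\tilde x=(x,1)$, $v=(\omega,b)\in\R^d\times\R$ and $\sigma_v(x)=\sigma(v\cdot\tilde x)$. The network is
\[
y_w=m^{-1/2}\sum_{i=1}^m a_i\sigma_{v_i},\qquad w=(\xi_1,\dots,\xi_m),\quad \xi_i=(a_i,v_i).
\]
The loss and the objective use $y_w$ through finitely many linear functionals $\Lambda=(\Lambda_1,\dots,\Lambda_n)$, which are values and derivatives at collocation points. Thus
\[
F(w)=\Lambda y_w\in\R^n,\qquad \cE=\ell(F(w),\theta),\qquad \cJ=J(F(w),\theta),
\]
where $\ell$ and $J$ are smooth. The control $\theta$ is fixed, and $\nabla\ell,\nabla J$ denote gradients in $F$. Set
\[
\phi(v)=\Lambda\sigma_v,\qquad \Phi(v)=\big(\phi(v),D\phi(v)\big)\in\R^{n\times(d+2)},\qquad \psi(\xi)=a\phi(v).
\]
The initial neurons are independent and uniform on $[-1,1]^{d+2}$. We train all weights for $t$ steps, $w_{k+1}=w_k-\eta\nabla_w\cE(w_k)$, and evaluate \eqref{eq:h} at $w_t$. The integer $t$ is arbitrary, and is fixed as $m\to\infty$.

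The NTK matrix is $K=\E[D\psi\,D\psi^\top]$. The usual limiting dynamics are
\[
\bar F_0\sim\mathcal N(0,\E\psi\psi^\top),\qquad \bar F_{k+1}=\bar F_k-\eta K\nabla\ell(\bar F_k),\qquad \bar F:=\bar F_t .
\]
Convergence in distribution is written $\Rightarrow$.

\subsection{Reformulating the Inverse Hessian as a Kernel}

For $\lambda\in\R^n$, write $\lambda[\varphi]=\lambda\cdot\Lambda\varphi$ and $\rho_\lambda(v)=\lambda[\sigma_v]$. With $q=\nabla\rho_\lambda(v)$ and $N=\nabla^2\rho_\lambda(v)$, define
\[
M(v,\lambda)=\begin{pmatrix}0&q^\top\\ q&N\end{pmatrix},\qquad
k(\xi,\lambda)=a\,\Phi(v)M(v,\lambda)^{-1}\Phi(v)^\top,\qquad
\Theta_m=\frac1m\sum_{i=1}^m k\big(\xi_i,\nabla\ell(F(w))\big).
\]
When $M$ is singular we put $k=0$ and $\|M^{-1}\|=\infty$.

\begin{proposition}[Proof in Appendix~\ref{app:prop}]\label{prop:kernel}
Suppose that every $a_i$ is nonzero and every $M(v_i,\nabla\ell(F(w)))$ is invertible. Then $H$ is invertible if and only if $I+\sqrt m\,\nabla^2\ell\,\Theta_m$ is, and in that case
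\[
DF\,H^{-1}DF^\top=\sqrt m\,\Theta_m\big(I+\sqrt m\,\nabla^2\ell\,\Theta_m\big)^{-1}.
\]
\end{proposition}

\subsection{The Inflection Hypersurface}

Let $\Gamma=\det M=-q^\top\adj(N)q$. If $q\ne0$, then $\Gamma=-|q|^2\det N^\perp$, where $N^\perp$ is the compression of $N$ to $q^\perp$. So $\Gamma$ vanishes where a level set of $\rho_\lambda$ has zero Gauss curvature. Call a zero of $\Gamma(\cdot,\lambda)$ \emph{regular} if $\nabla_v\Gamma\neq0$ there. The \emph{inflection hypersurface} $\Sigma_\lambda$ is the set of regular zeros in $(-1,1)^{d+1}$.

At a regular zero, $q\ne0$ and $M$ has corank one. Hence $\adj M=\pm\nu\nu^\top$ for a null vector $\nu\neq0$, unique up to sign. With $dS$ denoting surface measure, define on $\Sigma_\lambda$
\[
g=\Phi\nu\in\R^n,\qquad d\mu_\lambda=\frac{\pi}{2^{d+2}}\frac{dS}{|\nabla_v\Gamma|},\qquad T_\lambda=\int_{\Sigma_\lambda}gg^\top d\mu_\lambda .
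\]
A neuron within distance $1/m$ of $\Sigma_\lambda$ contributes an amount of order one to $\Theta_m$, in the direction $gg^\top$. The number of such neurons is also of order one.

\section{Theoretical Analysis and Discussion}

\textbf{The limit of the inverse Hessian.}
Our hypotheses concern only the sampling of points, the form of the loss and the step size.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[(i)] The points are drawn independently. Each has a density on a connected real-analytic submanifold of $\R^d$ of positive dimension. At a point drawn from an open set, the functionals are linearly independent combinations of derivatives of any orders. At any other point, the only functional is the value.
\item[(ii)] There is a set $\sB$ of value functionals such that $\ell=\frac12\sum_{j\in\sB}\pi_j(F_j-c_j(\theta))^2+\ell_0$, where $\pi_j>0$ and $\ell_0$ is a real-analytic function of the other coordinates of $F$. Either $\sB$ has at least $(d+1)^3$ points drawn from an open set, or it has that many drawn from each of four distinct hyperplanes, no three of which are parallel.
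\item[(iii)] The function $F\mapsto\det(I-\eta K\nabla^2\ell(F))$ is not identically zero.
\end{itemize}
\end{assumption}

Condition (ii) holds for a PINN with Dirichlet data on the faces of a cube and for least-squares regression. Condition (iii) excludes at most $n$ values of $\eta$. All results under Assumption~\ref{as} hold for almost every draw of the points. Probabilities refer to the initialization.

\begin{theorem}[Proof in Appendix~\ref{app:law}]\label{thm:law}
Under Assumption~\ref{as}, the hypotheses of Proposition~\ref{prop:kernel} hold at $w_t$ with probability tending to one, and
\[
\big(F(w_t),\Theta_m\big)\Rightarrow(\bar F,\Theta).
\]
The vector $\bar F$ has a density. Given $\bar F$, and with $\lambda=\nabla\ell(\bar F)$, the symmetric matrix $\Theta$ has the Cauchy law
\begin{equation}\label{eq:cf}
\E\big[e^{\mathrm i\tr(\Xi\Theta)}\,\big|\,\bar F\big]=\exp\Big(-\int_{\Sigma_\lambda}|g^\top\Xi g|\,d\mu_\lambda\Big),\qquad \Xi=\Xi^\top .
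\end{equation}
Almost surely, $T_\lambda$ is finite and positive definite, and every principal submatrix of $\Theta$ is invertible.
\end{theorem}

Thus the inverse Hessian remains random after conditioning on everything that the loss and the objective can see.

\textbf{Nonlinear equations.}
Consider a PDE $\mathcal Ay+f(Y)=c_\theta$ with Dirichlet data, where $\mathcal A$ is linear and $Y$ is a list of derivatives of $y$. Split the coordinates of $F$ into three groups.
\begin{itemize}
\item $\mathsf P$ contains $\mathcal Ay(x_j)$ at interior points and $y(x_j)$ at boundary or data points.
\item $\mathsf Y$ contains the lists $Y_j=Y(x_j)$ at interior points.
\item $\mathsf O$ contains any further values used by the objective.
\end{itemize}
Put $\sI=\mathsf P\cup\mathsf Y$. The loss is
\begin{equation}\label{eq:semi}
\ell=\tfrac12\sum_{j\in\mathsf P}\pi_je_j^2,\qquad e_j=F_j+f(Y_j)-c_j(\theta),\qquad \pi_j>0,
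\end{equation}
where the term $f(Y_j)$ is present only at interior points.

The equation is \emph{linear} if $f=0$ and $\mathsf Y$ is empty. It is \emph{nondegenerate} if $f$ is analytic and $\det\nabla^2f\not\equiv0$. Examples of the second kind are every nonaffine analytic $f(y)$ and the Burgers term $y\,\partial_1y$. Let $L$ be the $\sI\times\sI$ block of $\nabla^2\ell$. For a direction $\vartheta$ in control space, let $\beta=(\partial_\theta c\,\vartheta,0)\in\R^{\mathsf P}\times\R^{\mathsf Y}$.

\begin{theorem}[Proof in Appendix~\ref{app:coin}]\label{thm:coin}
Let Assumption~\ref{as} hold for a nondegenerate equation. Suppose that $J$ depends on $F$ only through $F_{\mathsf Y}$, and that $\nabla J\ne0$ almost everywhere. Then $H$ is invertible with probability tending to one, and
\[
\sqrt m\,(h-\partial_\theta\cJ)\Rightarrow W,\qquad \vartheta\cdot W=-\nabla_{\sI}J(\bar F)^\top L(\bar F)^{-1}\Theta_{\sI\sI}^{-1}\beta .
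\]
Given $\bar F$, the vectors $W$ and $-W$ have the same law. For every $\vartheta$ with $\beta\ne0$,
\[
\PP\big(\vartheta\cdot(h-\partial_\theta\cJ)<0\big)\longrightarrow\tfrac12 .
\]
The conditional law of $W$ is unchanged if the residual $e$ is multiplied by a positive constant while $\bar F_{\mathsf Y}$ is kept fixed.
\end{theorem}

For a tracking objective, $\partial_\theta\cJ=0$. Taking $\vartheta=\nabla j$ shows that the outer step increases the true objective, to first order, half of the time. Normalizing $h$ does not change this.

\textbf{Linear equations and held-out points.}
The next theorem treats objectives that use a value of the network that does not appear in the loss.

\begin{theorem}[Proof in Appendix~\ref{app:tail}]\label{thm:tail}
Let Assumption~\ref{as} hold for a linear or nondegenerate equation. Suppose that $\nabla_{\mathsf O}J\ne0$ almost everywhere and $\beta\ne0$. Put $\alpha=\nabla J(\bar F)$ and $T=T_{\nabla\ell(\bar F)}$. Then $H$ is invertible with probability tending to one, and
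\[
\vartheta\cdot(h-\partial_\theta\cJ)\Rightarrow U(\Theta):=\alpha^\top\Theta_{\cdot\sI}\Theta_{\sI\sI}^{-1}\beta .
\]
Let $p^2=\alpha^\top(T-T_{\cdot\sI}T_{\sI\sI}^{-1}T_{\sI\cdot})\alpha$ and $r^2=\beta^\top T_{\sI\sI}^{-1}\beta$. Given $\bar F$,
\[
U(\Theta)=U(T)+\tfrac12pr\,(C_+-C_-),
\]
where $C_+$ and $C_-$ are standard Cauchy variables, not necessarily independent. The conditional law of $U(\Theta)$ has support $\R$. There is $c(\bar F)>0$ such that, for all $\tau\ge1$,
\[
\frac{c(\bar F)}{\tau}\le\PP\big(|U(\Theta)-U(T)|>\tau\,\big|\,\bar F\big)\le\frac{4pr}{\pi\tau}.
\]
The conditional law is unchanged if $e$ is multiplied by a positive constant while $\bar F_{\mathsf Y}$ and $\alpha$ are kept fixed.
\end{theorem}

If there are no interior points and $c(\theta)=\theta$ is the vector of labels, Theorem~\ref{thm:tail} describes the exact-Hessian influence of a training label on a test prediction. Its limit has no mean.

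\textbf{Comparison with adjoint methods.}
The adjoint method differentiates the constraint $e=0$. Formula \eqref{eq:h} differentiates the stationarity condition of $\frac12|e|^2$. Because of the factor $\sqrt m$ in Proposition~\ref{prop:kernel}, and because $\Theta$ is nonsingular, a wide network responds as if all coordinates of $F$ were free. Differentiating stationarity in these coordinates gives the correct equation $\dot e_j=0$. It also gives the equation $e_j\nabla^2f(Y_j)\dot Y_j=0$, which forces $\dot Y_j=0$ however small the nonzero residual is. This is the mechanism behind Theorem~\ref{thm:coin}.

For a linear equation the extra condition is absent. Then $U(T)$ is the gradient obtained by kernel collocation with the kernel $T$. The scale $pr$ has the form of the classical error bound for kernel interpolation, a power function times a native norm \citep{wendland}. When it is small, the exact hypergradient is close to $U(T)$ apart from occasional large outliers.

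\section{A Model Control Problem}\label{sec:model}

We now show that the failure occurs for networks that solve the PDE well. On $\Omega=(0,1)^d$ consider
\[
j(\theta)=\tfrac12\|y_\theta-\hat y\|_{L^2}^2,\qquad -\Delta y_\theta+f(y_\theta)=c_\theta\ \text{ in }\Omega,\qquad y_\theta=0\ \text{ on }\partial\Omega .
\]
The functions $\hat y$ and $c_\theta$ are Lipschitz, and $c_\theta$ is affine in the finite-dimensional control $\theta$. The function $f$ is analytic and nonaffine, with $0\le f'\le\kappa$ and $|f''|\le\kappa$. One example is $f(y)=\kappa(y+\sin y)/2$.

The loss is \eqref{eq:semi}, and $\cJ=\frac12\sum\pi_j(y_w(x_j)-\hat y(x_j))^2$, summed over the interior points. The collocation rule has \emph{accuracy} $\delta\le1$ if its interior and boundary parts integrate every Lipschitz function $\varphi$ with error at most $\delta(\|\varphi\|_\infty+\operatorname{Lip}\varphi)$. Uniform sampling of $\Omega$ and its faces achieves any accuracy with enough points.

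Let $h_\gamma$ be given by \eqref{eq:h} with $H+\gamma I$ in place of $H$. The quantity
\[
\mathfrak a(\gamma)^2=\max_{|\vartheta|=1}\min_z\Big(\|D_wy_w\,z-\partial_\theta y_\theta\,\vartheta\|_{H^2}^2+\gamma|z|^2\Big)
\]
measures how well the tangent space of the network approximates the true sensitivities.

\begin{theorem}[Proof in Appendix~\ref{app:damp}]\label{thm:damp}
There is a constant $C$, depending only on the control problem and $\theta$, with the following property. At any width, if all neurons lie in $[-2,2]^{d+2}$ and
\[
C\big(\sqrt{\cE}+\delta(1+\|y_w\|_{C^3})^2\big)\le\gamma\le1,
\]
then $\|y_w-y_\theta\|_{L^2}\le C\sqrt\gamma$ and $|h_\gamma-\nabla j(\theta)|\le C\big(\sqrt\gamma+\mathfrak a(\gamma)\big)$.
\end{theorem}

\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:main}
There is $\kappa_0(d)>0$ such that the following holds whenever $\kappa\le\kappa_0$ and $\nabla j(\theta)\ne0$. For every $\varepsilon>0$ there are $\eta,t,\gamma,\delta$ such that, for almost every rule of accuracy $\delta$ sampled as in Assumption~\ref{as}(i) and (ii),
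\[
\liminf_{m\to\infty}\PP\Big(\cE(w_t)\le\varepsilon,\ \ \|y_{w_t}-y_\theta\|_{L^2}\le\varepsilon,\ \ |h_\gamma-\nabla j(\theta)|\le\varepsilon\Big)\ge1-\varepsilon .
\]
For the same networks, $h\to0$ in probability and $\PP\big(h\cdot\nabla j(\theta)<0\big)\to\frac12$.
\end{corollary}

\section{Conclusions}

The undamped inverse Hessian of a wide trained network has a Cauchy limit. Consequently, accurate training and an exact linear solve do not make a bi-level PINN consistent with the adjoint method. Some regularization of the linear system is needed for correctness.

Our results concern one hidden layer, scalar equations and gradient descent. The width tends to infinity after the collocation rule and the training time have been fixed, and we give no rate in the width. The results do not contradict the experiments of \citet{hao}, which use deeper networks of moderate width and stop Broyden's method after a few dozen iterations. They suggest that this early stopping may be essential. Whether it acts like the damping in Theorem~\ref{thm:damp} remains open.

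\begin{thebibliography}{99}\small
\bibitem[Aizenman and Warzel(2015)]{aizenman} M. Aizenman and S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. \emph{Probab. Theory Related Fields} 163, 2015.
\bibitem[Bae et al.(2022)]{bae} J. Bae, N. Ng, A. Lo, M. Ghassemi and R. Grosse. If influence functions are the answer, then what is the question? arXiv:2209.05364.
\bibitem[Bally and Caramellino(2016)]{bally} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2016.
\bibitem[Basu et al.(2020)]{basu} S. Basu, P. Pope and S. Feizi. Influence functions in deep learning are fragile. arXiv:2006.14651.
\bibitem[Geertsema and Geertsema(2026)]{geertsema} P. Geertsema and S. Geertsema. Influence is the target-response Jacobian times residuals. arXiv:2610.27689.
\bibitem[Grazzi et al.(2020)]{grazzi} R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the iteration complexity of hypergradient computation. \emph{ICML}, 2020.
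\bibitem[Grisvard(1985)]{grisvard} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem[Hao et al.(2023)]{hao} Z. Hao, C. Ying, H. Su, J. Zhu, J. Song and Z. Cheng. Bi-level physics-informed neural networks for PDE constrained optimization using Broyden's hypergradients. \emph{ICLR}, 2023. arXiv:2209.07075.
\bibitem[Huang and Yau(2020)]{huang} J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. \emph{ICML}, 2020.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Liu et al.(2020)]{liu} C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem[Lloyd(1969)]{lloyd} P. Lloyd. Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. \emph{J. Phys. C} 2, 1969.
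\bibitem[Pedregosa(2016)]{pedregosa} F. Pedregosa. Hyperparameter optimization with approximate gradient. \emph{ICML}, 2016.
\bibitem[Pitman and Williams(1967)]{pitman} E. J. G. Pitman and E. J. Williams. Cauchy-distributed functions of Cauchy variates. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem[Riedl et al.(2026a)]{riedl1} K. Riedl, K. Spiliopoulos and J. Sirignano. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352.
\bibitem[Riedl et al.(2026b)]{riedl2} K. Riedl, J. Sirignano and K. Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452.
\bibitem[Sirignano et al.(2026)]{sirignano} J. Sirignano, K. Spiliopoulos and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.
\bibitem[Song et al.(2026)]{song} Y. Song, S. Zeng, J. Zhang and L. Zhang. A validation-driven bilevel optimization method for mesh-free PDE solvers and its error analysis. arXiv:2611.27347.
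\bibitem[Sontag(2002)]{sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.
\bibitem[Tr\"oltzsch(2010)]{troltzsch} F. Tr\"oltzsch. \emph{Optimal Control of Partial Differential Equations}. AMS, 2010.
\bibitem[Vicol et al.(2022)]{vicol} P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud and R. Grosse. On implicit bias in overparameterized bilevel optimization. arXiv:2212.14032.
\bibitem[Wendland(2005)]{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem[Zhang and Zhang(2021)]{zhang} R. Zhang and S. Zhang. Rethinking influence functions of neural networks in the over-parameterized regime. arXiv:2112.08297.
\end{thebibliography}

\appendix

\section{Details of the Inflection Hypersurface}

We identify $\R^{\sB}$ with a coordinate subspace of $\R^n$. By Assumption~\ref{as}(ii), if the coordinates of $F$ outside $\sB$ are fixed, then $F_{\sB}\mapsto\nabla\ell(F)$ is an affine bijection onto a translate of $\R^{\sB}$. We often use that a nonzero analytic function on a connected manifold vanishes only on a null set.

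Call a regular zero \emph{spanning} if the vectors $g$ at the regular zeros in each of its neighborhoods span $\R^n$.

\subsection{Generic collocation points}

\begin{lemma}\label{lem:points}
For almost every draw of the points, the following hold.
\begin{itemize}
\item[(a)] For every $v$ with $\omega\ne0$, the map $\R^{\sB}\ni\lambda\mapsto(q,N)$ is onto $\R^{d+1}\times\mathrm{Sym}_{d+1}$.
\item[(b)] Every linear functional on polynomials of degree at most three equals $\lambda[\cdot]$ for some $\lambda\in\R^{\sB}$.
\item[(c)] For some $\lambda^\circ\in\R^{\sB}$, the function $\Gamma(\cdot,\lambda^\circ)$ has a spanning regular zero in $\R^{d+1}$ with $\omega\ne0$. In particular, the components of $\phi$ are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Failure at $v$ means that a function
\[
G=p_1\sigma'(z)+p_2\sigma''(z)=\sigma'(z)\,(p_1-2p_2\tanh z),\qquad z=v\cdot\tilde x,
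\]
vanishes at all points of $\sB$. Here $p_1$ is affine, $p_2$ has degree at most two, and $(p_1,p_2)\ne0$. On any affine subspace where $z$ is nonconstant, $G\equiv0$ forces $p_1=p_2=0$, because $\tanh$ is not rational. In particular $G\not\equiv0$ on $\R^d$.

Nor can $G$ vanish on all four hyperplanes. Indeed, $z$ is nonconstant on at least two of them, which would give $p_1=0$. Also $z\not\equiv0$ on at least three of them, which would then give $p_2=0$.

We finish by a dimension count as in \citet{sontag}. Let $\Pi$ be one of the hyperplanes, or $\R^d$, carrying $l\ge(d+1)^3$ points. Consider the tuples $(v,p_1,p_2,x_1,\dots,x_l)$ with $G|_\Pi\not\equiv0$ and all $G(x_j)=0$. At each $x_j$, some derivative of $G|_\Pi$, possibly of order zero, vanishes and has nonzero gradient. So these tuples lie in countably many manifolds of codimension $l$. The parameters $(v,p_1,p_2)$ have dimension $(d+1)(d+6)/2<l$. Hence the projection to $\Pi^l$ is null.

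(b) A nonzero cubic cannot vanish on four hyperplanes, and $\binom{d+3}3<(d+1)^3$. The same count applies.

(c) Take affinely independent points $x_1,\dots,x_{d+1}$ of $\sB$. Let $\lambda^\circ$ have entries $(1,\dots,1,-1)$ at these points and zero elsewhere. In the coordinates $z_j=v\cdot\tilde x_j$ we have $\rho=\sum\lambda^\circ_j\sigma(z_j)$, and $N$ is diagonal. On the region where all $z_j>0$, put
\[
s_j=-\sigma'(z_j)^2/\sigma''(z_j)=1/\sinh 2z_j .
\]
There $\Gamma$ is a nonvanishing multiple of $\sum\lambda_j^\circ s_j$. Therefore
\[
\Sigma^\circ=\{s_{d+1}=s_1+\dots+s_d,\ s_j>0\}
\]
is a connected analytic manifold of regular zeros, and $\omega\ne0$ on it. Since $\partial_bs_j=-2s_j(1+s_j^2)^{1/2}$ and $s(1+s^2)^{1/2}$ is strictly superadditive, $\Sigma^\circ$ is locally a graph over $\omega$.

A null vector of $M$ on $\Sigma^\circ$ is $(1,\nu')$, where $\nu'\cdot\tilde x_j=1/(2\tanh z_j)$. Thus $g(v)$ is a nonzero multiple of $\Lambda g_v$, with
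\[
g_v(x)=\sigma_v(x)+(\nu'\cdot\tilde x)\big(1-\sigma_v(x)^2\big).
\]
By analyticity, it suffices to show that $\Lambda_1,\dots,\Lambda_n$ are independent on $\mathcal T=\operatorname{span}\{g_v:v\in\Sigma^\circ\}$.

At the first $d+1$ points, $g_v(x_j)=(1+s_j^2)^{1/2}$. These functions of $(s_1,\dots,s_d)$ are independent: $\partial_{s_1}\partial_{s_2}$ annihilates all but the last, and the others depend on different variables.

Add the remaining points one at a time. Let the next point be drawn from $\mathcal M$, and let $\mathcal T'\subset\mathcal T$ be the common kernel of the earlier functionals. It has finite codimension. We claim that at almost every $x\in\mathcal M$, the jets of elements of $\mathcal T'$ fill the jet space. The order of the jets is arbitrary if $\mathcal M$ is open, and is zero otherwise. The claim completes the induction.

Suppose the claim is false. Then all maximal minors of these jets vanish identically on $\mathcal M$. By linear algebra over the field of quotients of analytic functions on $\mathcal M$, some nonzero differential operator $\mathcal L$ with analytic coefficients annihilates $\mathcal T'$. Its order is zero if $\mathcal M$ is not open. Hence $\mathcal L\mathcal T$ is finite-dimensional. Let $\mathbb K$ be the field generated over $\R$ by the coordinates of $x$, the coefficients of $\mathcal L$, and a basis of $\mathcal L\mathcal T$. It has finite transcendence degree.

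Since $\Sigma^\circ$ is locally a graph over $\omega$, we can choose $\hat\omega$ and $v_1,v_2,\ldots\in\Sigma^\circ$ with the following properties. The function $\hat\omega\cdot x$ is nonconstant on $\mathcal M$. The principal symbol of $\mathcal L$ at $\hat\omega$ is not identically zero. Finally, $\omega_i=r_i\hat\omega$ with rationally independent numbers $r_i$.

Because $\sigma'=1-\sigma^2$, the function $\mathcal Lg_{v_i}$ is a polynomial in $\sigma_{v_i}$ with coefficients in $\mathbb K$. This polynomial is nonconstant. For order zero its linear coefficient is nonzero. For positive order its leading coefficient is a nonzero multiple of $\nu'\cdot\tilde x$ times the principal symbol. As $\mathcal Lg_{v_i}\in\mathbb K$, each $\sigma_{v_i}$ is algebraic over $\mathbb K$, and hence so is each $e^{2r_i\hat\omega\cdot x}$. But these infinitely many exponentials are algebraically independent over $\R$, since their monomials are distinct exponentials. This is a contradiction.
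\end{proof}

\subsection{Nondegeneracy}

\begin{lemma}\label{lem:span}
For almost every $F$, the hypersurface $\Sigma_{\nabla\ell(F)}$ contains a spanning point. For such $F$ and any two nonzero vectors in $\R^n$, some $g(v)$ is orthogonal to neither.
\end{lemma}

\begin{proof}
The second assertion follows from the first, since $g$ can be chosen analytic near a spanning point. For the first, fix the coordinates of $F$ outside $\sB$, and let $\mathcal U\supset\R^{\sB}$ be the linear span of the resulting vectors $\nabla\ell(F)$. The assertion is invariant under scaling of $\lambda$. So it suffices to prove it for almost every $\lambda\in\mathcal U$.

\emph{Existence of regular zeros.} For almost every $\lambda$ we have $\lambda[1]\ne0$. Translate $x$ so that $\lambda[x]=0$. This changes $v$ linearly and preserves $\omega$. Put $C_2=\lambda[xx^\top]$ and $C_3(\omega)=\lambda[(\omega\cdot x)xx^\top]$. From $\sigma(z)=z-z^3/3+O(z^5)$ we get, locally in $C^1$ as $\epsilon\to0$,
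\[
\epsilon^{-d}\,\Gamma(\epsilon v,\lambda)\longrightarrow-(-2)^d\lambda[1]^2\det\big(bC_2+C_3(\omega)\big).
\]
Since $C_3(\omega)\mathbf e_1=C_3(\mathbf e_1)\omega$, the determinant vanishes at $b=1$, $\omega=-C_3(\mathbf e_1)^{-1}C_2\mathbf e_1$. This $\omega$, and the $b$-derivative of the determinant at this point, are rational functions of $(C_2,C_3)$. Both are nonzero when $C_2=I$ and $C_3(\mathbf e_1)=\operatorname{diag}(1,2,\dots,2)$. By Lemma~\ref{lem:points}(b), both are nonzero for almost every $\lambda$. For such $\lambda$, there are regular zeros with $\omega\ne0$ arbitrarily near the origin.

\emph{Almost all regular zeros are spanning.} Write $\nu=(\nu_0,\nu')$ and set
\[
\mathcal W=\{(v,\nu,\lambda):\ \omega\ne0,\ \nu'\ne0,\ \lambda\in\mathcal U,\ M(v,\lambda)\nu=0\}.
\]
For $\nu'\ne0$, the map $(q,N)\mapsto M\nu$ is onto $\R^{d+2}$. By Lemma~\ref{lem:points}(a), $\mathcal W$ is therefore an analytic vector bundle over $\{\omega\ne0,\nu'\ne0\}$. It is connected because $d\ge2$. At a regular zero, $\nu'\ne0$ holds automatically because $q\neq0$.

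Apply all finite products of the vector fields $\partial_i\Gamma\,\partial_j-\partial_j\Gamma\,\partial_i$ to the function $v\mapsto\Phi(v)\adj M(v,\lambda)\,\nu$, with $\nu$ and $\lambda$ held fixed. This gives a family of $\R^n$-valued analytic functions on $\mathcal W$. At a regular zero, these fields span the tangent space of the zero set, and the differentiated function is a nonzero multiple of $g$ at nearby zeros. So the zero is spanning exactly when the family has rank $n$ there.

By Lemma~\ref{lem:points}(c), some $n\times n$ minor of the family is not identically zero on $\mathcal W$. It is then nonzero almost everywhere. Hence the nonspanning points form a null subset of the manifold of pairs $(v,\lambda)$ with $v$ a regular zero and $\omega\ne0$. The projection of this manifold to $\mathcal U$ is a submersion, and Fubini's theorem completes the proof.
\end{proof}

\subsection{The contribution of one neuron}

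Fix a symmetric matrix $\Xi$. With $\xi$ uniform on $[-1,1]^{d+2}$ and $\lambda=\nabla\ell(F)$, define
\[
\Psi_m(F)=m\,\E_\xi\Big[1-\cos\frac{\tr(\Xi k(\xi,\lambda))}m\Big],\qquad \Psi(F)=\int_{\Sigma_\lambda}|g^\top\Xi g|\,d\mu_\lambda .
\]

\begin{lemma}\label{lem:tail}
Let $\mathcal K\subset\R^n$ be a compact set on which $\nabla\ell(F)[1]\ne0$.
\begin{itemize}
\item[(a)] For $v\in[-2,2]^{d+1}$ with $\omega\ne0$, and for $\tau>0$,
\[
\operatorname{Leb}\{F\in\mathcal K:\|M(v,\nabla\ell(F))^{-1}\|>\tau\}\le\frac{C}{|v|\,\tau}.
\]
\item[(b)] $\Psi$ is finite almost everywhere on $\mathcal K$, and $\Psi_m\to\Psi$ in measure on $\mathcal K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The pair $(q,N)$ is bounded. Solve a linear system with matrix $M$ first for the component along $q$, then for the component in $q^\perp$, and then for the first coordinate. This gives
\begin{equation}\label{eq:Minv}
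\|M^{-1}\|\le C|q|^{-2}\|(N^\perp)^{-1}\|.
\end{equation}

Suppose first that $|\omega|\ge\delta_0$, for any fixed $\delta_0>0$. By Lemma~\ref{lem:points}(a) and compactness, the image of Lebesgue measure on $\mathcal K$ under $F\mapsto(q,N)$ has bounded density and bounded support, uniformly in $v$. Fix $q$ and the traceless part of $N$, and vary the trace. By \eqref{eq:Minv}, the set where $\|M^{-1}\|>\tau$ has length at most $C|q|^{-2}/\tau$. The function $|q|^{-2}$ is locally integrable on $\R^{d+1}$ because $d\ge2$. This proves (a) for such $v$.

Now let $0<|\omega|<\delta_0$, with $\delta_0$ small. The last coordinate of $q$ is $\sigma'(b)\lambda[1]+O(|\omega|)$, which is bounded away from zero. So the unit vectors of $q^\perp$ have $\omega$-component bounded away from zero. We construct $u\in\R^{\sB}$, depending only on $v$, such that
\begin{equation}\label{eq:dir}
|u|\le C,\qquad\nabla\rho_u(v)=0,\qquad\nabla^2\rho_u(v)\succeq c|v|\ \text{ on every such }q^\perp .
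\end{equation}
By Lemma~\ref{lem:points}(b), we may prescribe the homogeneous polynomials $P_0,\dots,P_3$ in the Taylor expansion
\[
\rho_u(\omega',b')=\sum_{l\le3}\sigma^{(l)}(b')P_l(\omega')+O(|u|\,|\omega'|^4),
\]
with $u$ depending linearly on them. Let $A$ be a large constant and let $I_\omega$ be the projection onto the $\omega$-coordinates. In each of the two cases below, the other $P_l$ are zero.
\begin{itemize}
\item If $|b|\ge A|\omega|$, take $P_2=\operatorname{sign}(\sigma''(b))|\omega'|^2$. At $v$ the gradient is $O(|\omega|)$ and the Hessian is $2|\sigma''(b)|I_\omega+O(|\omega|)$. Here $|\sigma''(b)|\ge c|b|$.
\item If $|b|<A|\omega|$, take $P_3=-(\omega\cdot\omega')|\omega'|^2/|\omega|$. The gradient is $O(|\omega|^2)$. Since $\sigma'''(b)$ is close to $-2$, the Hessian is at least $2|\omega|I_\omega-O(|\omega|^2)$.
\end{itemize}
The terms $P_0,P_1$ change the gradient by $\sigma'(b)(\nabla P_1,P_0)$, up to a relative error $O(|\omega|)$. So we can cancel the gradient with a correction of the same order as the gradient, which the error in the Hessian absorbs. Choosing $A$ large and then $\delta_0$ small gives \eqref{eq:dir}.

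Along a line $\lambda+su$, the vector $q$ is constant and each eigenvalue of $N^\perp$ increases at rate at least $c|v|$. By \eqref{eq:Minv}, the relevant set of $s$ has length at most $C/(|v|\tau)$. Fubini's theorem gives (a).

(b) Let $s_2$ be the second smallest singular value of $N^\perp$. Let $\mathfrak d$ be the minimum of $|\omega|$, $|q|$, $s_2$ and the distance from $v$ to the boundary of $[-1,1]^{d+1}$. Take continuous cutoffs $\chi_\epsilon(v,F)\in[0,1]$, increasing as $\epsilon\downarrow0$, that equal $0$ for $\mathfrak d\le\epsilon/2$ and $1$ for $\mathfrak d\ge\epsilon$. Put
\[
A_\epsilon(v)=\sup_{\tau>0}\ \tau\operatorname{Leb}\{F\in\mathcal K:\chi_\epsilon<1,\ \|M^{-1}\|>\tau\}\le C/|v| .
\]
Fix $v$ in the open cube with $\omega\ne0$. For small $\epsilon$, the condition $\chi_\epsilon<1$ implies that $|q|<\epsilon$ or that two eigenvalues of $N^\perp$ are within $2\epsilon$ of each other. These conditions do not involve the trace of $N$, and they shrink to a null set. The first argument in (a) therefore gives $A_\epsilon(v)\to0$.

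We have $1-\cos x\le2\min(1,x^2)$ and $\|k\|\le C\|M^{-1}\|$. So the part of $\int_{\mathcal K}\Psi_m$ weighted by $1-\chi_\epsilon$ is at most $C\int A_\epsilon(v)\,dv$. This bound is uniform in $m$, and tends to zero with $\epsilon$ by dominated convergence.

At a zero of $\Gamma$ with $\mathfrak d>0$, we have $\nabla_F\Gamma\ne0$, because Lemma~\ref{lem:points}(a) lets us add a multiple of $I$ to $N$ without changing $q$. By Sard's theorem, for almost every $F$ all such zeros are regular. Conversely, all points of $\Sigma_\lambda$ have $\mathfrak d>0$, apart from the surface-null set where $\omega=0$.

Fix such an $F$. Write $\tr(\Xi k)=aE/\Gamma$, where $E=\tr(\Xi\Phi\adj M\,\Phi^\top)$ equals $\pm g^\top\Xi g$ on $\Sigma_\lambda$. The region where $|\Gamma|$ is bounded below contributes $O(1/m)$ to $\Psi_m$. Near the zero set, use the coarea formula with $s=m\Gamma$, together with
\[
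\int_\R\big(1-\cos(x/s)\big)\,ds=\pi|x| .
\]
Since $\E|a|=1/2$, the part of $\Psi_m(F)$ weighted by $\chi_\epsilon$ tends to $\int\chi_\epsilon|g^\top\Xi g|\,d\mu_\lambda$.

By (a), $\int_{\mathcal K}\Psi_m$ is bounded in $m$. So Fatou's lemma and monotone convergence give $\int_{\mathcal K}\Psi<\infty$. Letting $\epsilon\to0$ proves convergence in measure.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Proposition \ref{prop:kernel}}\label{app:prop}

The chain rule gives $H=DF^\top\nabla^2\ell\,DF+S$, with $S$ block diagonal. Put $D_i=\operatorname{diag}(1,a_iI)$ and $M_i=M(v_i,\nabla\ell(F(w)))$. The blocks of $DF$ and of $S$ are, respectively,
\[
m^{-1/2}\Phi(v_i)D_i\qquad\text{and}\qquad m^{-1/2}a_i^{-1}D_iM_iD_i .
\]
Hence $DF\,S^{-1}DF^\top=\sqrt m\,\Theta_m$. It follows that
\[
\det H=\det S\,\det(I+\sqrt m\,\nabla^2\ell\,\Theta_m),\qquad HS^{-1}DF^\top=DF^\top(I+\sqrt m\,\nabla^2\ell\,\Theta_m).
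\]
These identities give both claims.\qed

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}

Training moves each neuron by about $m^{-1/2}$, whereas $\Theta_m$ is sensitive to motions of size $1/m$. We show that, to higher accuracy than $1/m$, the neurons interact only through a statistic of fixed dimension. We then decouple them from that statistic.

We use Prokhorov's theorem in its multivariate form \citep[see][]{bally}. It states that normalized sums of independent identically distributed centered vectors with identity covariance converge to the standard Gaussian in total variation, provided that the law of some partial sum has a nonzero absolutely continuous part.

\emph{Step 1: a finite-dimensional statistic.} This is an expansion of the kind used by \citet{huang}. For $s=(s_0,\dots,s_{t-1})\in(\R^n)^t$ define
\[
\mathcal G_0(\xi;s)=\xi,\qquad\mathcal G_{l+1}=\mathcal G_l-\eta\,D\psi(\mathcal G_l)^\top s_l .
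\]
Let $\lambda_l=\nabla\ell(F(w_l))$ and $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{t-1})$, and let $\xi_i$ now denote the initial neurons. After $l$ steps, neuron $i$ is at $\mathcal G_l(\xi_i;\boldsymbol\lambda/\sqrt m)$. Taylor's formula gives, uniformly on the cube,
\[
\psi(\mathcal G_l(\xi;s))=\sum_{|\alpha|\le3}\zeta_{l\alpha}(\xi)s^\alpha+O(|s|^4).
\]
Let $\zeta$ list an orthonormal basis, for the uniform law, of the span of the centered components of all the $\zeta_{l\alpha}$. Put $Z_m=m^{-1/2}\sum_i\zeta(\xi_i)$. The map $\zeta$ is analytic, and no nontrivial combination of its components is constant. So a sum of sufficiently many copies of $\zeta$ is a submersion somewhere, and Prokhorov's theorem applies.

For fixed matrices $A_{l\alpha}$, and as long as $\lambda_0,\dots,\lambda_{l-1}$ are bounded,
\[
F(w_l)=\sum_{|\alpha|\le3}m^{-|\alpha|/2}\big(\sqrt m\,\E\zeta_{l\alpha}+A_{l\alpha}Z_m\big)\boldsymbol\lambda^\alpha+O(m^{-3/2}).
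\]
The sum involves only $\lambda_0,\dots,\lambda_{l-1}$, and $\E\zeta_{l0}=\E\psi=0$. Drop the remainder and replace $Z_m$ by a variable $z$. This defines smooth maps $F_l^{(m)}(z)$ and $\lambda_l^{(m)}(z)=\nabla\ell(F_l^{(m)}(z))$ recursively.

Induction on $l$ gives two facts. First, $F(w_l)=F_l^{(m)}(Z_m)+O(m^{-3/2})$ whenever $Z_m$ lies in a fixed compact set. Second, $F_l^{(m)}$ converges locally in $C^1$ to the $l$th iterate of $F\mapsto F-\eta K\nabla\ell(F)$, started at $A_{00}z$. Write $\bar F(z)$ for this limit when $l=t$.

The matrix $A_{00}$ is onto, by Lemma~\ref{lem:points}(c). By Assumption~\ref{as}(iii) and analyticity, $z\mapsto\bar F(z)$ is a submersion almost everywhere. In particular, the random vector $\bar F$ has a density.

Let $\mathcal O$ be the open set of full measure on which $\bar F(z)$ is a submersion and $\nabla\ell(\bar F(z))[1]\ne0$. Fix a compact set $\mathcal C\subset\mathcal O$. For large $m$, the map $F_t^{(m)}$ sends Lebesgue measure on $\mathcal C$ to a measure with uniformly bounded density. Its support lies in a fixed set $\mathcal K$ as in Lemma~\ref{lem:tail}.

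\emph{Step 2: one neuron, with $z$ frozen.} Put
\[
\tilde\xi=(\tilde a,\tilde v)=\mathcal G_t\big(\xi;\boldsymbol\lambda^{(m)}(z)/\sqrt m\big),\qquad
\tilde M(\xi,z)=M\big(\tilde v,\lambda^{(m)}_t(z)\big),\qquad
\tilde k(\xi,z)=k\big(\tilde\xi,\lambda^{(m)}_t(z)\big),
\]
and $X(\xi,z)=\tr(\Xi\tilde k)/m$. For $z\in\mathcal C$, the map $\xi\mapsto\tilde\xi$ is within $Cm^{-1/2}$ of the identity in $C^1$. So the density of $\tilde\xi$ differs from the uniform density by at most
\[
Cm^{-1/2}\mathbf 1_{[-2,2]^{d+2}}+C\,\mathbf 1_{\mathrm{layer}},
\]
where the layer has width $Cm^{-1/2}$ around the boundary of $[-1,1]^{d+2}$. This bound does not depend on $z$, and its integral against $1/|v|$ is $O(m^{-1/2})$. Lemma~\ref{lem:tail}(a) and Fubini's theorem now give
\begin{equation}\label{eq:weak}
\int_{\mathcal C}\PP_\xi\big(\|\tilde M^{-1}\|>\tau\big)\,dz\le\frac C\tau,\qquad\int_{\mathcal C}m\,\E_\xi|e^{\mathrm iX}-1|\,dz\le C\log m .
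\end{equation}
They also show that replacing the law of $\tilde\xi$ by the uniform law changes $m\E_\xi(e^{\mathrm iX}-1)$ by $O(m^{-1/2}\log m)$ in $L^1(\mathcal C)$. After this replacement the quantity equals $-\Psi_m(F_t^{(m)}(z))$, because $k$ is odd in $a$. By Lemma~\ref{lem:tail}(b), the density bound of Step 1 and Lusin's theorem,
\[
m\,\E_\xi(e^{\mathrm iX}-1)\longrightarrow-\Psi(\bar F(z))\quad\text{in measure on }\mathcal C .
\]
For a fixed vector $\upsilon$ we have $|e^{-\mathrm i\upsilon\cdot\zeta/\sqrt m}-1|\le Cm^{-1/2}$. By \eqref{eq:weak}, the cross term $m\E_\xi(e^{-\mathrm i\upsilon\cdot\zeta/\sqrt m}-1)(e^{\mathrm iX}-1)$ tends to zero in $L^1(\mathcal C)$. Hence
\begin{equation}\label{eq:one}
m\big(\E_\xi e^{-\mathrm i\upsilon\cdot\zeta/\sqrt m+\mathrm iX}-1\big)\longrightarrow-\tfrac12|\upsilon|^2-\Psi(\bar F(z))\quad\text{in measure on }\mathcal C .
\end{equation}

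\emph{Step 3: decoupling.} Let $\mathcal I$ be a set of neurons with $|\mathcal I|/m\to\varrho\in(0,1)$. Split $Z_m=Z'+Z''$ into the contributions of $\mathcal I$ and its complement, and put $X_{\mathcal I}(z)=\sum_{i\in\mathcal I}X(\xi_i,z)$. Let $\mathsf n_s$ be the density of $\mathcal N(0,sI)$.

The vector $Z''$ is independent of the neurons in $\mathcal I$, and its law converges to $\mathsf n_{1-\varrho}$ in total variation. So for a continuous $\varphi\ge0$ with compact support in $\mathcal O$,
\[
\E\big[\varphi(Z_m)e^{\mathrm iX_{\mathcal I}(Z_m)}\big]=\int\varphi(z)\,\E\big[\mathsf n_{1-\varrho}(z-Z')e^{\mathrm iX_{\mathcal I}(z)}\big]\,dz+o(1).
\]
Write $\mathsf n_{1-\varrho}$ as a Fourier integral. The inner expectation then factors over the neurons. By \eqref{eq:one} and dominated convergence,
\begin{equation}\label{eq:part}
\E\big[\varphi(Z_m)e^{\mathrm iX_{\mathcal I}(Z_m)}\big]\longrightarrow\int\varphi(z)\,\mathsf n_1(z)\,e^{-\varrho\Psi(\bar F(z))}\,dz .
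\end{equation}
Applying \eqref{eq:part} to the complement of $\mathcal I$ gives
\[
\E\big[\varphi(Z_m)\,|e^{\mathrm iX_{\mathcal I^c}(Z_m)}-1|^2\big]\longrightarrow2\int\varphi\,\mathsf n_1\big(1-e^{-(1-\varrho)\Psi(\bar F)}\big),
\]
and the right side tends to zero as $\varrho\to1$. Therefore \eqref{eq:part} also holds for the set of all neurons, with $\varrho=1$.

Since $\mathcal O$ has full Gaussian measure, this extends to all bounded continuous $\varphi$. By L\'evy's continuity theorem, $\tilde\Theta_m=m^{-1}\sum_i\tilde k(\xi_i,Z_m)$ converges jointly with $F(w_t)$ to the law \eqref{eq:cf}.

\emph{Step 4: removing the Taylor remainder.} Let $\tilde M_i=\tilde M(\xi_i,Z_m)$, and let $\mathcal I$ be either half of the neurons. Use the total variation replacement from Step 3, the boundedness of $\mathsf n_{1/2}$, and \eqref{eq:weak}. For $R\ge1$,
\[
\PP\Big(Z_m\in\mathcal C,\ \sum_{i\in\mathcal I}\|\tilde M_i^{-1}\|^2>R^2m^2\Big)\le o(1)+Cm\int_{\mathcal C}\E_\xi\min\Big(1,\frac{\|\tilde M^{-1}\|^2}{R^2m^2}\Big)dz\le o(1)+\frac CR .
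\]
Hence $\sum_i\|\tilde M_i^{-1}\|^2=O_{\PP}(m^2)$. By Step 1, the true trained neurons and the true matrices $M_i$ differ from their approximations by $O_\PP(m^{-3/2})$, uniformly in $i$. So all $M_i$ are invertible with probability tending to one, and
\[
\|\Theta_m-\tilde\Theta_m\|\le O_\PP(m^{-5/2})\sum_i\big(1+\|\tilde M_i^{-1}\|^2\big)=O_\PP(m^{-1/2}).
\]
Each trained $a_i$ is an analytic function of $w_0$. For large $m$ it is not identically zero, because it is close to its initial value with high probability. So it is almost surely nonzero.

\emph{Step 5: properties of the limit.} Condition on $\bar F$. The matrix $T=T_\lambda$ is finite by Lemma~\ref{lem:tail}(b) with $\Xi=I$. It is positive definite by Lemma~\ref{lem:span}.

Let $\mathcal V=\operatorname{span}\{g(v)g(v)^\top:v\in\Sigma_\lambda\}$. The exponent in \eqref{eq:cf} vanishes on $\mathcal V^\perp$ and is a norm on $\mathcal V$. So $\Theta$ lies in $\mathcal V$ and has a real-analytic density there, which is positive almost everywhere. Since $\Theta$ has the law of the average of two independent copies, the convolution formula shows that \emph{its density on $\mathcal V$ is continuous and positive everywhere}.

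In particular, a polynomial that is not identically zero on $\mathcal V$ is almost surely nonzero at $\Theta$. Every principal minor is positive at $T\in\mathcal V$, which completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:coin}}\label{app:coin}

Let $\Pi=\operatorname{diag}(\pi_j)$, let $E=\partial e/\partial F_{\mathsf Y}$, and let $R$ be block diagonal with blocks $\pi_je_j\nabla^2f(Y_j)$. Then
\[
L=\begin{pmatrix}\Pi&\Pi E\\E^\top\Pi&E^\top\Pi E+R\end{pmatrix},\qquad\partial_\theta\nabla_{\sI}\ell\,\vartheta=-L\beta .
\]
For almost every $F$, the matrix $R$ is invertible, and hence so is $L$. In that case $(L^{-1}x)_{\mathsf Y}=R^{-1}(x_{\mathsf Y}-E^\top x_{\mathsf P})$. In the linear case $L=\Pi$.

By Theorem~\ref{thm:law}, the matrix $B_m=(\Theta_m)_{\sI\sI}+m^{-1/2}L^{-1}$ converges, jointly with $F(w_t)$, to the invertible matrix $\Theta_{\sI\sI}$. Proposition~\ref{prop:kernel} shows that $H$ is invertible with probability tending to one, and that
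\begin{equation}\label{eq:resp}
\vartheta\cdot(h-\partial_\theta\cJ)=\nabla J^\top(\Theta_m)_{\cdot\sI}B_m^{-1}\beta .
\end{equation}
So far we have not used any hypothesis on $J$.

Now $\nabla J$ is supported on $\mathsf Y$ and $\beta$ on $\mathsf P$, so $\nabla_{\sI}J\cdot\beta=0$. Substituting $(\Theta_m)_{\sI\sI}=B_m-m^{-1/2}L^{-1}$ in \eqref{eq:resp} gives
\[
\sqrt m\,\vartheta\cdot(h-\partial_\theta\cJ)=-\nabla_{\sI}J^\top L^{-1}B_m^{-1}\beta .
\]
The continuous mapping theorem gives the limit $W$. It is odd in $\Theta$, and the law \eqref{eq:cf} is symmetric.

It remains to exclude an atom at zero. Put $\alpha'=L^{-1}\nabla_{\sI}J\ne0$. The derivative of $\Theta\mapsto\alpha'^\top\Theta_{\sI\sI}^{-1}\beta$ at $T$, in the direction $gg^\top\in\mathcal V$, is
\[
-(g_{\sI}^\top T_{\sI\sI}^{-1}\alpha')(g_{\sI}^\top T_{\sI\sI}^{-1}\beta).
\]
By Lemma~\ref{lem:span}, it is nonzero for some $g$. So this rational function is not identically zero on $\mathcal V$, and Step 5 gives $\vartheta\cdot W\ne0$ almost surely. The limiting probability is therefore $1/2$.

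Finally, multiplying $e$ by $\epsilon>0$ multiplies both $\lambda$ and $R$ by $\epsilon$. The hypersurface $\Sigma_\lambda$ does not change. Since $\adj M$ and $\Gamma$ are homogeneous in $\lambda$ of degrees $d+1$ and $d+2$, the law of $\Theta$ becomes that of $\Theta/\epsilon$. The two factors cancel in $W$.\qed

\subsection{Proof of Theorem \ref{thm:tail}}\label{app:tail}

The convergence follows from \eqref{eq:resp}. The scale invariance holds because $U$ is homogeneous of degree zero in $\Theta$. Condition on $\bar F$. We have $p,r>0$, since $T\succ0$, $\alpha_{\mathsf O}\ne0$ and $\beta\ne0$.

\emph{The Cauchy representation.} Put $\varkappa=p/r$ and
\[
Q_\pm(\Theta)=\alpha^\top\Theta\alpha-(\Theta_{\sI\cdot}\alpha\mp\varkappa\beta)^\top\Theta_{\sI\sI}^{-1}(\Theta_{\sI\cdot}\alpha\mp\varkappa\beta).
\]
Then $U=(Q_+-Q_-)/(4\varkappa)$. If $\Theta$ is complex symmetric with $\operatorname{Im}\Theta\succ0$, then $Q_\pm$ is a Schur complement of a complex symmetric matrix with positive semidefinite imaginary part. Hence $\operatorname{Im}Q_\pm\ge0$.

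The image of $|g|^2\mu_\lambda$ under $g\mapsto gg^\top/|g|^2$ is a finite measure on a compact set. Approximate it weakly by finitely supported measures. This gives finite sums $\Theta'=\sum_lC_lg_lg_l^\top$, with independent standard Cauchy variables $C_l$, such that $\Theta'\Rightarrow\Theta$ and $T'=\sum_lg_lg_l^\top\to T$.

For $s>0$ and $T'\succ0$, the function $e^{\mathrm isQ_\pm(\Theta')}$ is bounded and holomorphic when all $C_l$ lie in the upper half-plane. It is continuous up to almost every real point. The standard Cauchy density is the Poisson kernel at $\mathrm i$, so $\E e^{\mathrm isQ_\pm(\Theta')}=e^{\mathrm isQ_\pm(\mathrm iT')}$. Passing to the limit,
\[
\E e^{\mathrm isQ_\pm(\Theta)}=e^{\mathrm isQ_\pm(\mathrm iT)},\qquad Q_\pm(\mathrm iT)=\pm2\varkappa U(T)+2\mathrm ip^2 .
\]
Thus $Q_\pm(\Theta)=\pm2\varkappa U(T)+2p^2C_\pm$ with standard Cauchy variables $C_\pm$. This is the stated representation. The upper tail bound follows from $\PP(|C_\pm|>x)\le2/(\pi x)$.

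\emph{The lower bound and the support.} The Sherman--Morrison formula gives
\[
U(\Theta+sgg^\top)=U(\Theta)+\frac{sA_1A_2}{1+sA_3},
\]
where
\[
A_1=\alpha\cdot g-\alpha^\top\Theta_{\cdot\sI}\Theta_{\sI\sI}^{-1}g_{\sI},\qquad A_2=g_{\sI}^\top\Theta_{\sI\sI}^{-1}\beta,\qquad A_3=g_{\sI}^\top\Theta_{\sI\sI}^{-1}g_{\sI}.
\]
At $\Theta=T$, both $A_1$ and $A_2$ are nonzero linear forms in $g$. By Lemma~\ref{lem:span}, choose $g=g(v)$ at which neither vanishes. Then $A_3>0$ as well.

For all $\Theta\in\mathcal V$ near $T$, the displayed function of $s$ is therefore a nonconstant M\"obius map. Its pole stays bounded, and its residue is bounded away from zero. It takes every real value except one. It differs from $U(T)$ by more than $\tau$ on a bounded set of length at least $c/\tau$. Both claims now follow from Fubini's theorem and the positivity of the density in Step 5.\qed

\subsection{Proof of Theorem \ref{thm:damp}}\label{app:damp}

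Let $\|\cdot\|$ denote the norm of $L^2(\Omega)\times L^2(\partial\Omega)$, and let $\|\cdot\|_X$ be its quadrature version. Put $e(y)=(-\Delta y+f(y)-c_\theta,\ y|_{\partial\Omega})$, so that $\cE=\frac12\|e(y_w)\|_X^2$. Let $B=1+\|y_w\|_{C^3}$.

For any potential $0\le V\le\kappa$ and any $\varphi\in H^2(\Omega)$,
\begin{equation}\label{eq:stab}
\|\varphi\|_{L^2}\le C_0\big\|\big((-\Delta+V)\varphi,\ \varphi|_{\partial\Omega}\big)\big\| .
\end{equation}
To see this, solve $(-\Delta+V)u=\varphi$ with zero boundary values. On a bounded convex domain, $\|u\|_{H^2}\le C\|\varphi\|_{L^2}$ \citep{grisvard}. Green's identity gives $\|\varphi\|_{L^2}^2=\int_\Omega u(-\Delta+V)\varphi-\int_{\partial\Omega}\varphi\,\partial_nu$, and the trace theorem gives \eqref{eq:stab}. For $\kappa\le1$, the constant $C_0$ depends only on $d$.

Taking for $V$ a difference quotient of $f$ gives
\begin{equation}\label{eq:stab2}
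\|y-y'\|_{L^2}\le C_0\|e(y)-e(y')\| .
\end{equation}
Since $\|e(y_w)\|^2\le2\cE+CB^2\delta\le C\gamma$, we obtain $\|y_w-y_\theta\|_{L^2}\le C\sqrt\gamma$.

Fix a unit vector $\vartheta$, and put $\dot c=\partial_\theta c_\theta\vartheta$ and $\dot y=\partial_\theta y_\theta\vartheta$. Then $(-\Delta+f'(y_\theta))\dot y=\dot c$ with zero boundary values. So $\dot y\in H^2$, and $\dot y$ is bounded by the maximum principle. Also $\vartheta\cdot\nabla j=\int(y_\theta-\hat y)\dot y$.

Write $Gz=D_wy_w\,z$. Because the neurons are bounded,
\begin{equation}\label{eq:net}
\|Gz\|_{C^3}\le C|z|,\qquad\|D_w^2y_w[z,z]\|_{C^3}\le Cm^{-1/2}|z|^2 .
\end{equation}
Let $\mathcal R(z)=\big((-\Delta+f'(y_w))Gz-\dot c,\ Gz|_{\partial\Omega}\big)$. The Hessian $H$ is the Gauss--Newton matrix plus a matrix $S'$ with $\|S'\|\le C\sqrt\cE$, by \eqref{eq:net}. If the constant in the hypothesis is large enough, then
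\[
\|S'\|\le\gamma/4,\qquad\big|\|\mathcal R(z)\|_X^2-\|\mathcal R(z)\|^2\big|\le CB\delta(1+|z|^2)\le\tfrac\gamma4(1+|z|^2).
\]
The vector $z=-(H+\gamma I)^{-1}\partial_\theta\nabla_w\cE\,\vartheta$ minimizes $\|\mathcal R(z)\|_X^2+z^\top(S'+\gamma I)z$. So for every $z'$,
\[
\|\mathcal R(z)\|^2+\tfrac\gamma2|z|^2\le\|\mathcal R(z')\|^2+\tfrac{3\gamma}2|z'|^2+\tfrac\gamma2 .
\]
The interior part of $\mathcal R(z')$ is
\[
(-\Delta+f'(y_w))(Gz'-\dot y)+\big(f'(y_w)-f'(y_\theta)\big)\dot y,
\]
and the last term has $L^2$ norm at most $C\sqrt\gamma$. Minimizing over $z'$, and then applying \eqref{eq:stab} to $Gz-\dot y$, gives
\[
\|Gz-\dot y\|_{L^2}+\sqrt\gamma\,|z|\le C\big(\sqrt\gamma+\mathfrak a(\gamma)\big).
\]
Finally, $\vartheta\cdot h_\gamma$ is the quadrature of $(y_w-\hat y)Gz$. It differs from the integral by at most $CB\delta|z|\le\gamma|z|$. Combining these bounds proves the theorem.\qed

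\subsection{Proof of Corollary \ref{cor:main}}\label{app:cor}

Take $\kappa_0=\min(1,1/(2C_0))$.

\emph{Approximation.} The functions $\E_v[u(v)\sigma_v]$, with $u$ continuous on $[-1,1]^{d+1}$, are dense in $H^2(\Omega)$. Indeed, their closure contains each $\sigma_v$ and the $\omega$-derivatives of $\sigma_v$ at $\omega=0$, and hence all polynomials.

Let $z_u$ be the parameter vector with output components $u(v_i)/\sqrt m$, evaluated at the initial neurons, and all other components zero. Then $|z_u|\le\|u\|_\infty$. By the law of large numbers, $D_wy_w\,z_u\to\E_v[u\sigma_v]$ in $H^2$ in probability, provided each neuron of $w$ is within $o(1)$ of its initial position. So we can fix $\gamma$ such that the error bounds of Theorem~\ref{thm:damp} at such $w$ are at most $\varepsilon$ with probability tending to one. Then fix $0<\varepsilon'\le\varepsilon$ with $C\sqrt{\varepsilon'}\le\gamma/2$, where $C$ is the constant of that theorem.

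Every Sobolev norm of $y_{w_0}$ has a second moment bounded uniformly in $m$. So, with probability at least $1-\varepsilon$, the function $y_{w_0}$ lies in a fixed compact subset of $C^3(\bar\Omega)$. On this event $\cE(w_0)\le E_0$, for a constant $E_0$ that does not depend on the rule. Apply the density statement to the differences between $y_\theta$ and the elements of a finite net of this compact set. We obtain a constant $R$ such that, outside a further event of vanishing probability, there is $w^*=w_0+z_u$ with $\|u\|_\infty\le R$ and $\frac94\|e(y_{w^*})\|^2\le\varepsilon'/8$.

\emph{Training.} Put $T_0=4R^2/\varepsilon'+2$. Let $\mathcal D$ be the convex set of $w$ whose neurons lie in $[-2,2]^{d+2}$ and which satisfy $|w-w_0|\le R+\sqrt{2T_0E_0}+1$. By \eqref{eq:net}, the quantities $\|y_w\|_{C^3}$, $\cE$, $|\nabla_w\cE|$ and $\|H\|$ are at most some $C_1\ge1$ on $\mathcal D$. This constant depends on neither $m$ nor the rule.

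For $w\in\mathcal D$, write $e=e(y_w)$ and $e^*=e(y_{w^*})$. By \eqref{eq:net}, $D_wy_w(w-w^*)=y_w-y_{w^*}+O(m^{-1/2})$ in $C^3$. The linearization of $e(\cdot)$ at $y_w$ maps $y_w-y_{w^*}$ to $e-e^*$ plus a remainder. By \eqref{eq:stab2}, this remainder has norm at most $\kappa\|y_w-y_{w^*}\|_{L^2}\le\frac12\|e-e^*\|$. Hence, for small $\delta$ and large $m$,
\begin{align*}
\nabla_w\cE\cdot(w-w^*)&\ge\tfrac12\|e\|^2-\tfrac32\|e\|\|e^*\|-O(\delta+m^{-1/2})\\
&\ge\tfrac14\|e\|^2-\tfrac94\|e^*\|^2-O(\delta+m^{-1/2})\ \ge\ \tfrac12\cE(w)-\tfrac14\varepsilon' .
\end{align*}

Choose $\eta\le\min(1/C_1,\varepsilon'/(4C_1^2))$ and $t=\lceil4R^2/(\eta\varepsilon')\rceil+1$, so that $\eta t\le T_0$. A step from a point of $\mathcal D$ has length at most one, and moves each neuron by $O(m^{-1/2})$. By induction with the descent lemma, for large $m$ and $l\le t$ the loss is nonincreasing, $|w_l-w_0|^2\le2\eta lE_0$, and $w_l\in\mathcal D$. While $\cE(w_l)>\varepsilon'$, we have
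\[
|w_{l+1}-w^*|^2\le|w_l-w^*|^2-\eta\varepsilon'/4 .
\]
It follows that $\cE(w_t)\le\varepsilon'$. Decrease $\delta$ so that $C\delta(1+C_1)^2\le\gamma/2$. Theorem~\ref{thm:damp} now gives the first assertion.

\emph{The exact hypergradient.} The nonzero eigenvalues of $K\nabla^2\ell(0)$ are those of the quadratic form $z\mapsto\nabla^2\ell(0)\big[\E D\psi\,z,\ \E D\psi\,z\big]$ on square-integrable functions $z(\xi)$. This form is bounded independently of the rule. So Assumption~\ref{as}(iii) holds if $\eta$ was chosen small enough.

Take $\vartheta=\nabla j(\theta)$. The function $\partial_\theta c_\theta\vartheta$ is not identically zero, since otherwise $|\nabla j|^2=\vartheta\cdot\nabla j=0$. So $\beta\ne0$ for small $\delta$. The objective depends only on $F_{\mathsf Y}=(y_w(x_j))_j$, its gradient is nonzero almost everywhere, and $\partial_\theta\cJ=0$. Theorem~\ref{thm:coin} gives the second assertion.\qed

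\end{document}
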